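\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tX}{\tilde{X}}

\title{Denoising Auto-Encoders as Consistent Estimators:\\ A Proof by Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising auto-encoder generates data by alternating corruption and reconstruction. The main theorem of Bengio, Yao, Alain and Vincent says that when the denoiser is consistent, so is the stationary distribution of this chain. Existing arguments take a uniqueness or convergence theorem for the exact chain and add a perturbation step. We give a proof that needs neither. It rests on one observation: the pointwise minimum of two stationary distributions is almost stationary for both chains. This settles the finite case in a few lines from the definition of irreducibility, with a rate, and two more inequalities cover general discrete or continuous data. Read literally, the original statement is false for some corruption processes. Our proof covers exactly the data distributions and corruption processes for which it is true.
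\end{abstract}

\section{Introduction}

A denoising auto-encoder (DAE) learns the distribution of a clean example $X$ given a corrupted copy $\tX$. It contains no explicit model of the data distribution $\cP$, but corrupting and denoising in turn defines a Markov chain. Let $T_n$ be the transition operator of this chain after training on $n$ examples, and $\cT$ the operator obtained with the exact denoiser. Does the stationary distribution $\pi_n$ of $T_n$ approach $\cP$? The chain runs forever, so small denoising errors could accumulate.

Theorem~1 of \citet{BYAV} answers yes, for a consistent denoiser and an ergodic chain. Its proof treats the operators as matrices and uses the Perron--Frobenius theorem and an operator norm to reach $T_n\cP\to\cP$. The last step, from there to $\pi_n\to\cP$, needs a stability estimate that is not supplied. For finite irreducible chains, \citet{GSN14} and \citet{GSN15} later quoted such an estimate from \citet{Schweitzer}, based on the fundamental matrix of the chain.

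Two shorter routes are standard in Markov chain theory. The first extracts a convergent subsequence of $\pi_n$, checks that its limit is stationary for $\cT$, and invokes uniqueness of the stationary distribution. On countable spaces it also needs tightness \citep{Seneta,IGL}. The second invokes convergence of $\cT^t$, uniformly in the starting point, and sums worst-case errors over the mixing time \citep{Mitrophanov,RSQ}. These are the simplest arguments we know of. For the related dependency networks, \citet{TA} prove consistency with a divergence inequality, for finite spaces and positive data distributions.

Each of these routes to the DAE theorem starts from a result that already contains its error-free case, namely that $\cP$ is the only stationary distribution of $\cT$. We instead take a very short proof of that case and find that it tolerates errors as it stands. No eigenvector, matrix inverse, compactness argument or ergodic theorem is used.

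The idea is to look at the overlap $m=\min(\pi_n,\cP)$. Moves that the two chains have in common keep $m$ below $\pi_n$ and below $\cP$, hence below itself. So $m$ hardly moves, and neither does the deficit $\cP-m$. But an irreducible chain would carry the deficit into the region where there is none, so the deficit must be small.

Without errors this is the classical argument that the positive part of a fixed point of a Markov operator is a fixed point \citep[Chapter~3]{LM}. The common moves are those of the usual maximal coupling. It is also known that errors measured under the target control finite runs from the target or from a warm start \citep{AZ,KLV}, and \citet{Forre} uses distributions dominated by a multiple of the target to prove convergence of a single chain. What we add is the use of the overlap to compare the two stationary distributions, and the exact conditions that result.

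\section{Proving Consistency through the Overlap}

\subsection{Definition and Training}

Let $V$ be the space, discrete or continuous, in which the data and the reconstructions lie. Like \citet{BYAV}, we write distributions as densities, taken with respect to fixed $\sigma$-finite measures. We put $f(A)=\int_A f$ and call $\int f$ the mass of $f$. For $f,g\ge0$ of equal mass, the total variation distance is
\begin{equation}\label{eq:tv}
\|f-g\|=\tfrac12\int|f-g|=\sup_A\,\{f(A)-g(A)\}=\int f-\int\min(f,g).
\end{equation}
A kernel acts by $(Kf)(y)=\int K(y|x)f(x)\,dx$. A Markov kernel preserves mass and does not increase distances.

Training pairs are drawn as $X\sim\cP$ and $\tX\sim\cC(\cdot|X)$, where $\cC$ is the corruption process. Thus $\tX$ has density $\cC\cP$. The exact denoiser is $\cP(x|\tx)=\cP(x)\cC(\tx|x)/(\cC\cP)(\tx)$, with an arbitrary choice where the denominator vanishes. The trained denoiser $P_{\theta_n}$ is \emph{consistent} if
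\[
\epsilon_n=E\,\big\|P_{\theta_n}(\cdot|\tX)-\cP(\cdot|\tX)\big\|\longrightarrow0 .
\]
This is a weak requirement. It follows from pointwise convergence of the conditional densities, by \eqref{eq:tv} and dominated convergence. It also holds if the excess loss $E\log[\cP(X|\tX)/P_{\theta_n}(X|\tX)]$ tends to zero, since this is at least $2\epsilon_n^2$ by Pinsker's inequality. Our bounds hold for each training set, so the limits in Theorem~\ref{thm:main} can be read almost surely or in probability.

\subsection{Sampling}

The learned and exact chains have kernels
\[
T_n(y|x)=\int P_{\theta_n}(y|\tx)\,\cC(\tx|x)\,d\tx,
\qquad
\cT(y|x)=\int \cP(y|\tx)\,\cC(\tx|x)\,d\tx .
\]
Bayes' rule gives $\cT\cP=\cP$, and the triangle inequality gives
\begin{equation}\label{eq:err}
\|T_n\cP-\cP\|\le\int\cP(x)\,\|T_n(\cdot|x)-\cT(\cdot|x)\|\,dx\le\epsilon_n .
\end{equation}

Two requirements appear in the text of \citet{BYAV} but not in the statement of their theorem. Ergodicity must persist as $n\to\infty$ (see the proof of their Corollary~1), and the corruption must be sufficiently noisy (see their abstract). We give them the following precise forms, where $G=\sum_{t\ge1}2^{-t}\cT^t$.
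\begin{itemize}
\item[(I)] \emph{Irreducibility.} $G(Y|X)>0$ almost surely, for independent $X,Y\sim\cP$.
\item[(N)] \emph{Noise.} There is an $\alpha>0$ such that $\|\cC g-\cC\cP\|\le1-\alpha$ for every density $g$ on $V$.
\end{itemize}
The first says that the exact chain can go from one data point to another. The second says that any corrupted input has some chance of passing for corrupted data. Section~\ref{sec:spurious} shows that the theorem is false whenever either one fails.

In the matrix setting of the original proof, where $V$ is finite and $\cT$ is irreducible, \emph{both conditions are automatic}. There $G>0$, so $\cP=G\cP>0$, and $\|\cC g-\cC\cP\|\le\|g-\cP\|\le1-\min_x\cP(x)$.

\subsection{Consistency}

\begin{theorem}\label{thm:main}
Suppose that $P_{\theta_n}$ is consistent, that $T_n$ has a stationary distribution $\pi_n$ (for instance because it is ergodic), and that {\rm(I)} and {\rm(N)} hold. Then $\|\pi_n-\cP\|\to0$.
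\end{theorem}

\begin{proof}
Fix $n$ and let $m=\min(\pi_n,\cP)$. The deficit $D=\cP-m$ and the surplus $S=\pi_n-m$ both have mass $d=\|\pi_n-\cP\|$. On the nonempty set $B=\{\pi_n\ge\cP\}$ we have $D(B)=0$ and $S(B)=d$.

\emph{The overlap hardly moves.} Let $K(y|x)=\min(T_n(y|x),\cT(y|x))$. Then
\[
Km\le\min(T_n\pi_n,\cT\cP)=m .
\]
So $m$, $\cT m$ and $T_nm$ all lie above $Km$. Their common mass exceeds that of $Km$ by $\int m(x)\|T_n(\cdot|x)-\cT(\cdot|x)\|\,dx$, which is at most $\epsilon_n$ by \eqref{eq:err} because $m\le\cP$. By \eqref{eq:tv} they are within $\epsilon_n$ of one another. Subtracting from $\cT\cP=\cP$ and $T_n\pi_n=\pi_n$ gives
\begin{equation}\label{eq:still}
\|\cT D-D\|\le\epsilon_n,\qquad\|T_nS-S\|\le\epsilon_n .
\end{equation}
Hence $\|\cT^tD-D\|\le t\epsilon_n$, and since $D(B)=0$,
\begin{equation}\label{eq:leak}
(GD)(B)\le\sum_{t\ge1}2^{-t}\,t\,\epsilon_n=2\epsilon_n .
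\end{equation}
For a finite irreducible $\cT$ the proof ends here: the left side is at least $d\min_{x,y}G(y|x)$, so
\begin{equation}\label{eq:finite}
\|\pi_n-\cP\|\le 2\epsilon_n\big/\min_{x,y}G(y|x).
\end{equation}

\emph{General spaces.} Let $\gamma_k=\iint\cP(x)\,(\cP(y)-kG(y|x))^+\,dx\,dy$. It does not depend on $n$, and it tends to $0$ as $k\to\infty$ by (I) and dominated convergence. Integrate the inequality $\cP(y)\le kG(y|x)+(\cP(y)-kG(y|x))^+$ against $D(x)1_B(y)$. Using \eqref{eq:leak} and $D\le\cP$, we get
\begin{equation}\label{eq:deficit}
d\,\cP(B)\le2k\epsilon_n+\gamma_k .
\end{equation}
We may assume $d>0$ and apply (N) to $g=S/d$. Denoising does not increase distances, so $\|T_ng-T_n\cP\|\le1-\alpha$. By \eqref{eq:still} and \eqref{eq:err},
\begin{equation}\label{eq:surplus}
d=S(B)\le(T_nS)(B)+\epsilon_n\le d\,\big(\cP(B)+\epsilon_n+1-\alpha\big)+\epsilon_n .
\end{equation}
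Together these give $\alpha d\le(2k+2)\epsilon_n+\gamma_k$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

Densities serve only as notation in this proof. On standard Borel spaces it reads the same for arbitrary kernels: take minima and positive parts among measures, take $B$ from the Hahn decomposition of $\pi_n-\cP$, and read (I) as $\cP\ll G(\cdot|x)$ for $\cP$-almost every $x$.

For the common corruption processes, the hypotheses on the chains can be checked from $\cC$ alone. We use Doeblin's observation: if a Markov kernel satisfies $K(y|x)\ge c(y)\ge0$ with $\int c=a>0$, then subtracting $c$ shows that it contracts distances between densities by the factor $1-a$. Its chain therefore converges from every start to a unique stationary distribution.

\begin{corollary}\label{cor:positive}
Suppose that $P_{\theta_n}$ is consistent and that $\cC(\tx|x)\ge c(\tx)\ge0$ for all $x\in V$, where $\int c>0$. Then every $T_n$ is ergodic and $\|\pi_n-\cP\|\to0$.
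\end{corollary}

\begin{proof}
We have $T_n(y|x)\ge\int P_{\theta_n}(y|\tx)c(\tx)\,d\tx$, so Doeblin's observation applies. Condition (N) holds with $\alpha=\int c$. Condition (I) holds because $\cT(y|x)\ge\cP(y)\int_{\{c>0\}}c^2/\cC\cP$.
\end{proof}

This covers salt-and-pepper noise on binary vectors, and Gaussian noise when $V$ is bounded.

\section{Locating the Limits of the Theorem with Spurious Modes}
\label{sec:spurious}

\citet{BYAV} observed that a trained chain can be drawn to spurious modes far from the data. By planting such modes we show that our two conditions cost no generality. (For generic learned kernels, \citet{Xu} gives a two-state example in which a small average error does not control the stationary distribution.) Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
If {\rm(I)} or {\rm(N)} fails, there are everywhere positive denoisers whose excess loss tends to zero and whose chains are ergodic, but for which $\|\pi_n-\cP\|\not\to0$.
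\end{proposition}

\begin{proof}
For $n\ge2$, take
\[
P_{\theta_n}(x|\tx)=(1-s_n(\tx))\,\cP(x|\tx)+s_n(\tx)\,g_n(x),
\]
where $g_n$ is a positive density and $1/n\le s_n<1$. The chain is ergodic because $T_n(y|x)\ge g_n(y)/n$. The excess loss is at most $-E\log(1-s_n(\tX))$.

Suppose that (I) fails. Then for some $x_0$ the set $Z=\{y:G(y|x_0)=0\}$ has $\cP(Z)=2\delta>0$. Take $s_n=1/n$ and $g_n=g=(1-\delta)\cT(\cdot|x_0)+\delta h$, where $h$ is any positive density. The excess loss tends to zero, and
\[
\pi_n=\frac1n\sum_{t\ge0}\Big(1-\frac1n\Big)^t\cT^tg .
\]
Each $\cT^tg$ gives $Z$ mass at most $\delta$, so $\|\pi_n-\cP\|\ge\delta$.

Suppose that (N) fails. Positive densities are dense among all densities, so we can choose a positive $g_n$ and a set $A_n$ with $(\cC\cP)(A_n)\le n^{-2}$ and $(\cC g_n)(A_n)\ge1-n^{-2}$. Take $s_n=1-n^{-2}$ on $A_n$ and $s_n=1/n$ elsewhere. The excess loss is at most $n^{-2}\log n^2-\log(1-1/n)$, which tends to zero. Put $u=(\cC\pi_n)(A_n)$ and
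\[
w=\int s_n(\tx)\,(\cC\pi_n)(\tx)\,d\tx\ \ge\ u-n^{-2}+(1-u)/n .
\]
Stationarity gives $\pi_n\ge wg_n$, and hence $u\ge w-n^{-2}$. It follows that $u\ge1-2/n$, and so $\|\pi_n-\cP\|\ge\|\cC\pi_n-\cC\cP\|\ge u-n^{-2}\to1$.
\end{proof}

One can still do without (N) by asking more of the denoisers than consistency. The same proof gives these variants of the theorem.

\begin{corollary}\label{cor:variants}
In Theorem~\ref{thm:main}, either of the following can replace {\rm(N)}.
\begin{itemize}
\item[\rm(a)] There are no spurious modes: $\pi_n(A_n)\to0$ whenever $\cP(A_n)\to0$.
\item[\rm(b)] $\sup_x\|T_n(\cdot|x)-\cT(\cdot|x)\|\to0$, and $\sup_x\|\cT^t(\cdot|x)-\cP\|<1$ for some $t$.
\end{itemize}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:deficit} does not use (N), and it shows that $d\,\cP(B)\to0$ as $n\to\infty$. If $d$ stayed above a positive constant for infinitely many $n$, then along those $n$ we would have $\cP(B)\to0$ and $\pi_n(B)\ge d$, which (a) excludes. Under (b), telescoping gives an $\alpha>0$ such that $\|T_n^tg-\cP\|\le1-\alpha$ for all densities $g$ and all large $n$. Using $T_n^t$ in \eqref{eq:surplus} then gives $\alpha d\le d\,\cP(B)+t\epsilon_n\to0$.
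\end{proof}

Condition (a) is plainly necessary for the conclusion. It holds when $V$ has finite volume, $\cP>0$ on $V$, and the densities $P_{\theta_n}$ have a common bound, since $\pi_n$ inherits that bound. Condition (b) contains the uniformly ergodic setting of \citet{Mitrophanov}. In particular it covers transition matrices $T_n\to\cT$ for which the limiting chain converges to $\cP$ from every state but has transient states.

\section{Worked Examples}

{\bf Discrete case.} Let $X$ be a fair bit, and let $\cC$ flip it with probability $p\le1/2$. The exact chain changes state with probability $q=2p(1-p)$, and $\min G=2q/(1+2q)$. Consider a denoiser that outputs $1$ with probability $s>0$ and is otherwise exact. Its error is $\epsilon=s/2$, and the stationarity equation gives $\|\pi-\cP\|=\epsilon/(s+2q(1-s))$. For $p>0$ and $s\to0$, the bound \eqref{eq:finite} is therefore tight up to the factor $2(1+2q)\le4$. For $p=0$, condition (I) fails and the distance is $1/2$ however small $s$ is.

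\medskip\noindent
{\bf Continuous case.} Let $V=\mathbb R$ and $\cP=N(0,1)$, and let $\cC$ add standard Gaussian noise. The exact chain is an ergodic autoregression with a positive kernel, but (N) fails. By Chebyshev's inequality and symmetry, we can take $g_n=N(2n,1)$ and $A_n=(n,\infty)$ in Proposition~\ref{prop:sharp}. These denoisers converge both pointwise and in loss, and $T_n\cP\to\cP$. Yet $\pi_n\ge wg_n$ with $w\to1$, so $\pi_n$ escapes to infinity and does not converge even weakly. Applying the logistic function to $X$ moves the example to $V=(0,1)$. Thus finite volume and positivity, the hypotheses of Corollary~1 of \citet{BYAV}, do not suffice on their own. A bound on the corruption as in Corollary~\ref{cor:positive}, or on the denoisers as after Corollary~\ref{cor:variants}, repairs that statement.

\section{Conclusion and Future Work}

The consistency of DAE sampling follows from the inequality $Km\le m$ for the overlap of the learned and data distributions. The proof uses only the stationarity of $\pi_n$ and the average denoising error on corrupted data. The conclusion holds for all consistent denoisers with ergodic chains if and only if (I) and (N) hold.

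The constants in our bounds can be exponentially large in the dimension. It would be useful to know whether walkback training \citep{BYAV}, which also penalizes errors at points the learned chain visits, leads to better ones.

\end{document}
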